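# The Limits of Matching in Coalition Formation with Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents must be divided into coalitions of size at most $k$, the Match and Merge algorithm of Levinger, Hazon, Simola and Azaria secures about a $1/k$ fraction of the optimal social welfare. We determine how far this guarantee can be improved. First, we find the exact worst-case ratio of the variant that those authors propose, which keeps joining coalitions while the welfare increases. In the unweighted setting the ratio improves for every $k\ge4$, and it is asymptotic to $(1+\sqrt3/2)/k$. In the weighted setting it does not improve.

We then consider arbitrary algorithms. We give a randomized polynomial-time reduction from Densest At-Most-$k$-Subgraph that preserves $k$ and loses only a constant factor. Under the Strongish Planted Clique Hypothesis, our construction shows that a ratio of $t/(k-1)$ requires time $n^{\Omega(t)}$, for all $k>t$ and all sufficiently large $t$. This holds even for unweighted graphs that can be partitioned into $k$-cliques. Under this hypothesis, therefore, no algorithm with running time $f(k)n^{O(1)}$ beats matching by more than a constant factor. The same time bound applies to the approximate core, and in the unweighted setting a local search matches its exponent, up to a constant factor, for $t\le(k-1)/4$.

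## 1 Introduction

Consider a summer camp that has to place $n$ children in cabins with $k$ beds each. Every child wants many of her friends in her cabin. A quick way to make the assignment is to form as many pairs of friends as possible, and then to combine groups that have friends in one another until no two such groups fit into a cabin. How much of the best possible outcome does this secure? Could a more ingenious method that is still fast do much better?

This scenario is an Additively Separable Hedonic Game (ASHG) [1] with symmetric, non-negative values and a bound on the coalition size. Levinger et al. [12] study these games and introduce the Match and Merge (MnM) algorithm, whose running time is polynomial in both $n$ and $k$. Its approximation ratio for the utilitarian social welfare is $\frac1{k-1}$ in the unweighted setting. In the weighted setting the ratio is $\frac1{k-1}$ for even $k$ and $\frac1k$ for odd $k$.

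They suggest following MnM by joining any two coalitions whose union is feasible and increases the welfare. We call the resulting algorithm MnM⁺. They leave open whether MnM⁺ has a better ratio when $k>3$, and they ask for an inapproximability result. For the unweighted setting they also compute approximately core-stable partitions, in time $n^{O(k)}$.

We begin with MnM⁺. Writing $\kappa=2\lfloor k/2\rfloor$, we prove that its worst-case ratio in the unweighted setting is exactly
$$\rho_k=\min_{j\in\{1,\dots,\lfloor k/2\rfloor\}}\ \frac{k-j-(k-2j)/\kappa}{\binom k2-2j(j-1)}. \tag{1}$$
This exceeds $\frac1{k-1}$ for every $k\ge4$, and $k\rho_k$ tends to $1+\sqrt3/2\approx1.866$. In the weighted setting the additional step gains nothing in the worst case. These results are unconditional.

We then ask whether any fast algorithm can gain more than a constant factor. We show how to turn a graph with one dense subgraph into a graph of polynomial size that is tiled by such subgraphs, while the maximum density of small sets grows by a factor of at most 3. We combine this construction with known hardness results for Densest $k$-Subgraph.

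- Under the Strongish Planted Clique Hypothesis (SPCH) [14], a ratio of $\frac t{k-1}$ requires time $n^{\Omega(t)}$, for all $k>t$ and all sufficiently large $t$. Hence $\Theta(1/k)$ is the best ratio achievable in time $f(k)n^{O(1)}$.
- Under a worst-case assumption, the randomized Almost-ETH [13], no polynomial-time algorithm achieves a ratio of $2^{-(\log n)^{1-\epsilon}}$ when $k$ is part of the input.

Finally, we extend both bounds to the multiplicative and the additive approximate core. In particular, under SPCH the exponent of the $n^{O(k)}$-time algorithms of [12] is optimal up to a constant factor.

## 2 Related Work

Hedonic games go back to Drèze and Greenberg [6], and ASHGs to Bogomolnaia and Jackson [1]. Bullinger et al. [2] study the approximation of welfare in ASHGs without a size bound, where the difficulty comes from negative values.

Several papers restrict the size of the coalitions. Feo and Khellaf [7] give matching-based algorithms with a ratio of order $1/k$ for partitions into groups of equal size $k$. Flammini et al. [9] consider agents who arrive online. Fioravantes et al. [8] give exact algorithms and lower bounds for welfare maximization in terms of structural parameters of the graph. Bullinger et al. [3] analyze deviations of single agents under size constraints.

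Other papers bound only the size of the deviating coalition. Hanaka et al. [11] show that verifying stability is then coW[1]-hard. Demeulemeester and Peters [5] bound how much a large coalition can gain when small ones cannot deviate.

The work closest to our reduction is that of Chuzhoy et al. [4]. They study Dense $k$-Coloring, the version of our welfare problem in which all coalitions have size exactly $k$, and they relate it to Densest $k$-Subgraph in both directions. The idea of overlaying random copies of the input graph is theirs. However, their reduction from an $N$-vertex graph takes time $N^{O(\log N)}$ and loses a factor of $O(\log N)$, so it yields no bound for fixed $k$. Our overlay has polynomial size and loses a constant factor. Its copies are also arranged so that a single clique yields an exact partition into cliques.

The hardness results for Densest $k$-Subgraph that we use are due to Manurangsi et al. [14] and Manurangsi [13]. They concern one dense set, which may have a negligible effect on the welfare of a partition.

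## 3 Preliminaries

A game is a pair $(G,k)$, where $G=(V,E)$ is a graph on $n$ agents with positive edge weights. Unless stated otherwise all weights are 1, which is the *unweighted setting*. A coalition is *$k$-bounded* if it has at most $k$ agents, and a partition is $k$-bounded if all its coalitions are.

Let $W(v,S)$ be the total weight of the edges between $v$ and $S$. If $S$ is the coalition of $v$ in a partition $P$, her utility is $u(v,P)=W(v,S)$. The social welfare is $u(P)=\sum_v u(v,P)$. The *MaxUtil* problem asks for a $k$-bounded partition $Opt$ of maximum welfare. An algorithm has *ratio* $\rho$ if its output satisfies $u(P)\ge\rho\,u(Opt)$ on every instance. For MnM⁺ we take the worst case over all choices that the algorithm leaves open, as in [12]. Randomized algorithms must succeed with probability at least $2/3$.

We use the two relaxations of the core from [12].

- A $k$-bounded partition $P$ is in the *multiplicative $\alpha$-core* if no non-empty $k$-bounded $S$ has $W(v,S)>\alpha\,u(v,P)$ for all $v\in S$.
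- It is in the *additive $\beta$-core* if no such $S$ has $W(v,S)>u(v,P)+\beta$ for all $v\in S$.

In an unweighted graph, $e(S)$ is the number of edges inside $S$, and $e(P)=\sum_{S\in P}e(S)=u(P)/2$. The *density* of $S$ is $e(S)/|S|$, and $\mathrm{den}_k(G)$ is the largest density of a set of at most $k$ vertices. Finding such a set is the Densest At-Most-$k$-Subgraph problem. We write $\mathrm{def}(G)$ for the number of vertices that a maximum matching of $G$ leaves unmatched.

Our conditional results use one of two hypotheses. We do not use ETH or Gap-ETH, whose refutation is discussed in the current version of [13].

**Definition 3.1 (SPCH [14]).** There are $\delta\in(0,\frac12)$ and $\gamma>0$ for which no randomized algorithm with running time $O(\nu^{\gamma\log\nu})$ does the following for all large $\nu$. It accepts the random graph $\mathcal G(\nu,\frac12)$ with probability at most $1/3$, and it accepts with probability at least $2/3$ when a clique of size $\lceil\nu^\delta\rceil$ is planted.

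In [14] the excluded running time is written as $\nu^{o(\log\nu)}$. We use the form with a fixed constant in the exponent, as is customary for such hypotheses.

**Definition 3.2 (Randomized Almost-ETH, cf. [13]).** For every $\gamma>0$, no randomized algorithm decides 3SAT on $\nu$ variables in time $O(2^{\nu^{1-\gamma}})$.

We rely on the following two results.

**Fact A ([14, Lemmas 4 and 5]).** Let $\delta\in(0,1)$, $\ell\ge K\ge20$, $K\ell\le\nu^{0.99\delta}$, and $10K\nu^{(1-\delta)\ell}\le N\le1000K\nu^{(1-\delta)\ell}$. Given a graph $\Gamma$ on $\nu$ vertices, let $H$ have $N$ vertices, each an independent sample of $\ell$ uniformly random vertices of $\Gamma$. Two samples are adjacent if their union is a clique.

- If $\Gamma$ has a clique of size $\lceil\nu^\delta\rceil$, then $H$ has a $K$-clique with probability at least $0.9$.
- If $\Gamma\sim\mathcal G(\nu,\frac12)$, then $\mathrm{den}_K(H)\le10^7\log\nu/(\ell\delta^2)$ with probability at least $0.9$.

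**Fact B ([13, Theorem 1]).** Assume the randomized Almost-ETH, and let $\epsilon\in(0,1)$. No randomized polynomial-time algorithm, given a graph $H$ on $N$ vertices and $K\le N$, distinguishes the case that $H$ has a $K$-clique from the case that every $K$ vertices span at most $2^{-(\log N)^{1-\epsilon}}\binom K2$ edges.

Fact B is stated in [13] for deterministic algorithms. Its proof is a deterministic reduction from 3SAT, and so it also gives the randomized statement.

## 4 Efficiency

We first recall MnM. Round 1 computes a maximum (weight) matching $M$, and each edge of $M$ becomes a group. Each round $l=2,\dots,k-1$ computes a maximum matching between the groups of size $l$ and the agents who are still single, where an agent is adjacent to a group if she has a neighbor in it. Every matched agent joins her group. The groups and the remaining single agents form the output.

MnM⁺ continues from this partition. As long as there are two coalitions with an edge between them and at most $k$ agents in total, it joins them.

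### 4.1 The Ratio of MnM⁺ in the Unweighted Setting

The first values of (1) are as follows.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| MnM | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 | 1/9 |
| $\rho_k$ | 1/2 | 5/12 | 13/40 | 13/45 | 31/126 | 25/112 | 19/96 | 37/205 |

The case $k=3$ is settled in [12]. We fix $k\ge4$, write $\rho=\rho_k$, and start with the example.

**Lemma 1.** *There is an unweighted graph on which MnM⁺ may return a partition $P$ with $u(P)\le\rho\,u(Opt)$.*

*Proof.* Let $j$ attain the minimum in (1). In a clique of size $k$, mark $j$ disjoint pairs, and delete the $2j(j-1)$ edges between different marked pairs. Take $\kappa$ copies of this graph. For each of the $k-2j$ unmarked vertices, connect its $\kappa$ copies by a path. The partition into the copies shows that
$$e(Opt)\ge\kappa\Big(\tbinom k2-2j(j-1)\Big).$$

Since $\kappa$ is even, the marked pairs and alternate edges of the paths form a perfect matching. MnM may return this matching, and MnM⁺ may then assemble each path into one coalition. No further step is possible, because different marked pairs are non-adjacent and $\kappa+2>k$. The resulting partition has
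$$e(P)=\kappa j+(k-2j)(\kappa-1)=\kappa\big(k-j-(k-2j)/\kappa\big).\qquad\square$$

To show that no instance is worse, we need some numerical facts. Let $g=1-2/\kappa$, and define
$$\psi(j)=j+\frac{k-2j}{\kappa}-2\rho j(j-1)=\psi(1)+(j-1)(g-2\rho j).$$
Note that $\psi(1)=2-\frac2k$ for even $k$, and $\psi(1)=2-\frac1{k-1}>2-\frac2k$ for odd $k$.

**Lemma 2.** *We have $\frac3{2k}\le\rho\le\frac2k$. Moreover, $\psi(j)\le k-\rho\binom k2$ for every integer $j\ge0$.*

*Proof.* Taking $j=1$ in (1) gives $\rho\le(k-1)/\binom k2=2/k$. For $k=4,5$ the lower bound follows from the table. For $k\ge6$, the numerator in (1) is at least $k-j-1$, and
$$k-j-1-\frac3{2k}\Big(\tbinom k2-2j(j-1)\Big)=\frac{k-1}4+\frac{3j^2-(k+3)j}k\ge\frac{k-1}4-\frac{(k+3)^2}{12k}\ge0 .$$

For $1\le j\le k/2$, the bound on $\psi(j)$ restates (1). It extends to $j=0$ because $\psi(0)=\psi(1)-g$. It extends to $j>k/2$ because there $\psi(j)-\psi(j-1)=g-4\rho(j-1)<0$. $\square$

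The next lemma is the main step. Its graph will be part of a coalition of $Opt$, and the label of an agent will be the size of her coalition under MnM⁺.

**Definition 4.1 (Admissible graph).** Let $F$ be a graph on at most $k$ vertices, with labels $s(v)\in\{2,\dots,k\}$. A vertex is *small* if $s(v)\le k/2$. The graph is *admissible* if:

1. every edge $uv$ satisfies $s(u)+s(v)>k$ or $s(u)=s(v)$;
2. the small vertices induce a forest, and the vertices with label 2 induce a graph of maximum degree at most 1.

Let $d(v)=1/s(v)$ if $s(v)\le k-2$, and $d(v)=1/\kappa$ otherwise. Let $\eta=1/k$ if $k$ is even, and $\eta=0$ if $k$ is odd.

**Lemma 3.** *Every admissible graph $F$ satisfies*
$$\Psi(F):=\sum_v\big(1-d(v)\big)-\rho\,e(F)-\eta\,\mathrm{def}(F)\ \ge\ 0 .$$

*Proof.* Let $\tau$ be the number of vertices. We use $1-d(v)\ge\frac12$ and $\eta\le\frac1k\le\rho$ throughout. The claim is immediate for $\tau\le1$.

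Suppose that $\tau\ge2$ and $\rho\tau\le1$, and let $q=\mathrm{def}(F)$. The $q$ vertices missed by a maximum matching are pairwise non-adjacent. Since $\tau/2\ge\rho\tau^2/2$,
$$\Psi(F)\ge\frac{\rho\tau^2}2-\rho\Big(\tbinom\tau2-\tbinom q2\Big)-\rho q=\rho\Big(\frac\tau2+\tbinom q2-q\Big)\ge\rho\Big(\frac\tau2-1\Big)\ge0 .$$

Now suppose that $\rho\tau>1$. We apply two operations that preserve admissibility and do not increase $\Psi$.

First, while $\tau<k$, add a vertex with label $k$ that is adjacent to all others. This lowers $\mathrm{def}(F)$ by at most 1, so the change in $\Psi$ is at most $1-\frac1\kappa-\rho\tau+\eta\le0$.

Second, let $\tau=k$ be even, and suppose that $\mathrm{def}(F)>0$. A maximum matching misses two vertices, and it has at most $k/2-1$ edges. These two vertices together have at most two edges into each matching edge, since otherwise there is an augmenting path. They have no other edges, so one of them has degree at most $k/2-1$. Give it label $k$ and make it adjacent to all others. This adds at least $k/2$ edges and lowers $\mathrm{def}(F)$ by at most 2. The change in $\Psi$ is at most
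$$\Big(\frac12-\frac1k\Big)-\frac{\rho k}2+\frac2k\le\frac1k-\frac14\le0 .$$
We repeat this until $F$ has a perfect matching.

We may thus assume that $\tau=k$ and $\eta\,\mathrm{def}(F)=0$. Let $\mu$ be the number of non-adjacent pairs, and let $\Delta=\sum_vd(v)-\rho\mu$. Then $\Psi(F)=k-\rho\binom k2-\Delta$. By Lemma 2, it suffices to find an integer $j\ge0$ with $\Delta\le\psi(j)$.

If there is no small vertex, then $\Delta\le k/(\lfloor k/2\rfloor+1)$. This equals $2-\frac4{k+2}$ for even $k$ and $2-\frac2{k+1}$ for odd $k$. In both cases it is at most $\psi(1)$.

Otherwise, let $v_0$ be a vertex with the smallest label $\sigma$. Let $p$ be the number of small vertices, and let $\mu_0$ be the number of non-adjacent pairs among them. Put $b=1/\kappa$ if $\sigma=2$, and $b=1/(k+1-\sigma)$ if $\sigma\ge3$.

Consider a vertex $v$ that is not small. If $s(v)\ge k+1-\sigma$, then $d(v)\le b$. If not, then $v$ is not adjacent to $v_0$, and $d(v)<2/k\le b+\rho$. We charge the excess $\rho$ to the pair $vv_0$, and obtain
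$$\Delta\le\sum_{v\text{ small}}d(v)+(k-p)b-\rho\mu_0 . \tag{2}$$

**Case $\sigma=2$.** Let $z$ of the small vertices have label at least 3. These are not adjacent to vertices with label 2. Hence the number of edges among the small vertices is at most
$$\lfloor(p-z)/2\rfloor+\max(z-1,0)\le\lfloor p/2\rfloor+z/2 .$$
The sum in (2) is at most $p/2-z/6$. If $z>0$ then $k\ge6$, so $\rho\le\frac13$ and $\rho z/2\le z/6$. Therefore,
$$\Delta\le\frac p2+\frac{k-p}\kappa-\rho\Big(\tbinom p2-\lfloor p/2\rfloor\Big).$$
The right side equals $\psi(j)$ if $p=2j$, and it equals $\frac12(\psi(j)+\psi(j+1))$ if $p=2j+1$.

**Case $\sigma\ge3$.** Here $k\ge6$. The small vertices induce a forest, so $\mu_0\ge\binom{p-1}2$. By (2),
$$\Delta\le h_p(\sigma)-\rho\tbinom{p-1}2,\qquad\text{where }h_p(x)=\frac px+\frac{k-p}{k+1-x}.$$
Each $h_p$ is convex on $(0,k+1)$. In addition, the difference $h_{p+1}(\sigma)-h_p(\sigma)=\frac1\sigma-\frac1{k+1-\sigma}$ lies between $0$ and $\frac13-\frac1{k-2}\le g/2$.

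If $p\le2$, then
$$\Delta\le\max\{h_2(3),h_2(k/2)\}=\max\Big\{\frac53,\ 2+\frac4k-\frac8{k+2}\Big\}\le2-\frac2k\le\psi(1).$$
If $p=3+i$ with $i\ge0$, we use
$$h_3(\sigma)\le\max\Big\{h_3(3),h_3\big(\tfrac{k+1}2\big)\Big\}=\max\Big\{2-\frac1{k-2},\ 2-\frac2{k+1}\Big\}\le2-\frac1k\le\psi(1)+\rho .$$
Since $\binom{p-1}2=1+i(i+3)/2$, this gives
$$\Delta\le\psi(1)+\frac i2\big(g-\rho(i+3)\big).$$
If $g\le\rho(i+3)$, then $\Delta\le\psi(1)$. Otherwise, let $j=\lceil i/2\rceil+1$. Then $j-1\ge i/2$ and $2j\le i+3$, so $\Delta\le\psi(1)+(j-1)(g-2\rho j)=\psi(j)$. $\square$

Lemma 3 does not cover agents who end up alone. We handle them through the last round of MnM.

**Lemma 4.** *Let $P$ be an output of MnM⁺, and let $M$ be the matching of round 1. There are sets of agents $A$ and $Z$ such that:*

1. *the agents of $A$ are matched by $M$, and those of $Z$ are not;*
2. *every neighbor of an agent of $Z$ is in $A$;*
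3. *every agent who is alone in $P$ is in $Z$;*
4. *every non-singleton coalition that meets $A\cup Z$ has size $k$, and it contains exactly one agent of $A$ and one of $Z$, who are adjacent.*

*Proof.* Let $B$ be the bipartite graph of round $k-1$, and let $M^*$ be its chosen maximum matching. Let $Z$ consist of the single agents of $B$ that are missed by $M^*$ or are reachable from such an agent by an $M^*$-alternating path. Call a group of $B$ *reached* if it is adjacent to $Z$.

There is no $M^*$-augmenting path. Hence every reached group is matched by $M^*$ to an agent of $Z$, and it is also entered from another agent of $Z$ by a non-matching edge.

The agents missed by $M$ are pairwise non-adjacent. Thus the $M$-edge of a reached group has at least two neighbors in $Z$. If both of its endpoints had neighbors in $Z$, we could choose these neighbors to be distinct and obtain an $M$-augmenting path. So exactly one endpoint has neighbors in $Z$. Let $A$ be the set of these endpoints.

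Let $z\in Z$, and let $v$ be a neighbor of $z$. Then $v$ is matched by $M$. Since $z$ stayed single in rounds $2,\dots,k-2$, and each of their matchings is maximal, the group of $v$ grew in each of these rounds. It therefore belongs to $B$ and is reached, so $v\in A$.

After the last round, the reached groups have size $k$ and cannot be joined with anything. The agents missed by $M^*$ have all their neighbors in these groups, so they remain alone. They are the only such agents. All four properties follow. $\square$

**Theorem 5.** *In the unweighted setting, the worst-case ratio of MnM⁺ is exactly $\rho_k$ for every $k\ge4$. Moreover, $\rho_k>\frac1{k-1}$ for $k\ge4$, and $k\rho_k\to1+\sqrt3/2$ as $k\to\infty$.*

*Proof.* By Lemma 1, for the first claim it remains to show that every output $P$ has $e(P)\ge\rho\,e(Opt)$.

Every coalition of $P$ is connected. Fix a spanning tree in each, and call the other edges inside coalitions *spare*. Let $r$ be their number, so that $e(P)=r+\sum_{C\in P}(|C|-1)$.

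Take $A$ and $Z$ from Lemma 4, and let $V'=V\setminus(A\cup Z)$. Label each agent of $V'$ with the size of her coalition in $P$. For $T\in Opt$, let $F_T$ be the graph of the non-spare edges on $T\cap V'$. Two adjacent coalitions of $P$ have more than $k$ agents in total, so $F_T$ is admissible. Every edge that meets $Z$ also meets $A$. Hence
$$e(Opt)\le r+(k-1)|A|+\sum_{T\in Opt}e(F_T). \tag{3}$$

Let $o$ be the number of coalitions of $P$ that have size $k-1$. We claim that
$$\eta\,o\le\eta\sum_{T\in Opt}\mathrm{def}(F_T). \tag{4}$$
Only even $k$ needs an argument. Every matching of $G[V']$ can be extended by $|A|$ edges between $A$ and $Z$. Therefore the $|M|-|A|$ edges of $M$ inside $V'$ form a maximum matching of $G[V']$. A coalition of size $k-1$ lies in $V'$ and has odd size, and no edge of $M$ leaves it. It thus contains an agent missed by $M$. This gives $o\le\mathrm{def}(G[V'])\le\sum_T\mathrm{def}(F_T)$.

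Now compare $|C|-1$ with $\sum_{v\in C\cap V'}(1-d(v))$, for each $C\in P$.

- If $C$ is a singleton, both quantities are 0.
- If $C$ meets $A$, the first exceeds the second by $1+\frac{k-2}\kappa\ge2-\frac2k\ge\rho(k-1)$.
- If $|C|=k-1$, the second exceeds the first by $\eta$.
- In all other cases the first is at least the second.

Using (4), Lemma 3 and (3), in this order, we obtain
$$e(P)\ge r+\rho(k-1)|A|+\sum_{v\in V'}\big(1-d(v)\big)-\eta\,o\ \ge\ r+\rho(k-1)|A|+\rho\sum_Te(F_T)\ \ge\ \rho\,e(Opt).$$

Next, $\rho_k\ge\frac3{2k}>\frac1{k-1}$ for $k\ge4$. Finally, let $y=2j/k$. Then $k$ times the fraction in (1) equals
$$\frac{2-y+O(1/k)}{1-y^2+O(1/k)},$$
uniformly in $j$. The minimum of $(2-y)/(1-y^2)$ on $[0,1)$ is $1+\sqrt3/2$, and it is attained at $y=2-\sqrt3$. $\square$

### 4.2 The Ratio of MnM⁺ in the Weighted Setting

With weights, the additional step may fill the coalitions along edges of negligible weight.

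**Theorem 6.** *In the weighted setting, for every $k\ge3$, the worst-case ratio of MnM⁺ is $\frac1{k-1}$ if $k$ is even and $\frac1k$ if $k$ is odd.*

*Proof.* MnM already has this ratio [12], and joining coalitions never lowers the welfare.

For the converse, let $h=\lfloor k/2\rfloor$. Take $2h$ cliques of size $k$ with edges of weight 1, and connect all agents of different cliques by edges of weight $\epsilon<1$. Match $h$ pairs inside each clique. If $k$ is odd, also match the $2h$ remaining agents to one another. This matching is perfect and has as many edges of weight 1 as possible, so it has maximum weight. MnM may return it.

Split the cliques into two halves. For each half and each $i\le h$, MnM⁺ may join the $i$-th pairs of its $h$ cliques. If $k$ is odd, it may also join the $h$ remaining pairs. All coalitions then have size $2h>k/2$, and the algorithm stops. As $\epsilon\to0$, the weight inside the coalitions tends to $2h^2$, while the cliques contain weight $2h\binom k2$. The quotient $h/\binom k2$ is the stated ratio. $\square$

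### 4.3 Inapproximability of the MaxUtil Problem

We now turn to arbitrary algorithms. All graphs from here on are unweighted. Given a coloring of the vertices, call a set *rainbow* if its vertices have distinct colors.

**Lemma 7.** *There is a randomized polynomial-time algorithm that takes a graph $H$ on $N\ge9$ vertices, an integer $k\le N$, and any map $\chi:V(H)\to\{1,\dots,k\}$. It outputs a graph $G$ on $n=kN^{43}$ agents with the following properties.*

1. *For every rainbow set $Q$, the graph $G$ contains $n/k$ vertex-disjoint copies of $H[Q]$. In particular, if $H$ has a rainbow $k$-clique, then $G$ can be partitioned into $k$-cliques.*
2. *With probability at least $0.99$, from every non-empty $k$-bounded coalition $S$ of $G$ one can compute in polynomial time a set of at most $k$ vertices of $H$ with at least a third of the density of $S$. In this event, $\mathrm{den}_k(G)\le3\,\mathrm{den}_k(H)$.*

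*Proof.* Identify $V(H)$ with $\mathbb Z_N$. Let $L=N^{42}$ and $J=\mathbb Z_N\times\{1,\dots,L\}$. The set of agents is $\{1,\dots,k\}\times J$. For all $a,v\in\mathbb Z_N$, choose an independent, uniformly random permutation $\pi_{a,v}$ of $\{1,\dots,L\}$. For $j=(a,x)\in J$, define
$$\varphi_j(v)=\big(\chi(v),\ a+v,\ \pi_{a,v}(x)\big).$$
The middle coordinate makes each $\varphi_j$ injective. The edges of $G$ are the pairs $\varphi_j(u)\varphi_j(v)$, for all $j\in J$ and all edges $uv$ of $H$.

For a fixed $v$, the map $j\mapsto\varphi_j(v)$ is a bijection from $J$ to $\{\chi(v)\}\times J$. Hence, if $Q$ is rainbow, the $|J|=n/k$ sets $\varphi_j(Q)$ are pairwise disjoint. This proves property 1.

Say that $j$ *covers* an agent if she is in the image of $\varphi_j$. The index $(a,x)$ covers the agent $(i,a',x')$ exactly when $\chi(a'-a)=i$ and $\pi_{a,a'-a}(x)=x'$. Thus each agent is covered by at most $N$ indices. Moreover, distinct covering relations impose distinct conditions on the permutations. So any $I\le N^2$ prescribed relations hold simultaneously with probability at most $(L-I)^{-I}\le(2/L)^I$.

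For a coalition $S$ of size $s\le k$, define
$$S_j=\varphi_j^{-1}(S),\qquad R=\{j:|S_j|\ge2\},\qquad r=|R|,\qquad I=\sum_{j\in R}|S_j|.$$
Then $2r\le I\le sN\le N^2$. We claim that, with probability at least $0.99$, every non-empty $k$-bounded $S$ has $I<3s$.

If $I\ge3s$, then $s+r\le5I/6$. For given $s$, $r$ and $I$, there are at most $(N^2L)^{s+r}$ choices of $S$ and $R$. There are then at most $(sr)^I\le N^{3I}$ choices of the $I$ covering relations. The probability that one of these configurations occurs is at most
$$(N^2L)^{5I/6}\,N^{3I}\,(2/L)^I\le\big(2N^5L^{-1/6}\big)^I=(2/N^2)^I .$$
Since $s,r\le I$, the total probability is at most $\sum_{I\ge3}I^2(2/81)^I<0.01$. This proves the claim.

Every edge inside $S$ comes from an edge inside some $S_j$ with $j\in R$. If $R$ is empty, $S$ has density 0 and there is nothing to prove. Otherwise, let $\lambda$ be the largest density of these sets $S_j$. Then $e(S)\le\lambda I\le3\lambda s$, and we output a set $S_j$ of density $\lambda$. $\square$

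The lemma gives a reduction that needs no hypothesis.

**Theorem 8.** *Let $3\le k\le N$. Suppose that an algorithm for unweighted MaxUtil has ratio $1/\alpha$ on instances with bound $k$ and at most $(kN)^{44}$ agents. Then, for any graph $H$ on $N$ vertices, a constant number of calls to it and polynomial additional time suffice to find, with probability at least $2/3$, a set of at most $k$ vertices with density at least $\mathrm{den}_k(H)/(120\alpha)$.*

*Proof.* Let $\lambda=\mathrm{den}_k(H)$, and let $H'$ consist of $k$ disjoint copies of $H$. Taking copies of a densest set gives a set $Q_0$ in $H'$ with $k/2\le|Q_0|\le k$ and $e(Q_0)\ge\lambda k/2$.

Color $H'$ uniformly at random with $k$ colors. Let $Q$ consist of the vertices of $Q_0$ whose color appears only once in $Q_0$. An edge inside $Q_0$ lies inside $Q$ with probability at least
$$(1-1/k)(1-2/k)^{k-2}\ge\tfrac23\exp(-2)>0.09 .$$
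Since $e(Q)\le e(Q_0)$, with probability at least $0.04$ we have $e(Q)\ge e(Q_0)/20\ge\lambda k/40$.

In this event, the graph that Lemma 7 builds from $H'$ has $e(Opt)\ge\lambda n/40$. A successful call therefore returns a partition in which some coalition has density at least $\lambda/(40\alpha)$. With probability at least $0.99$, property 2 holds, and it turns this coalition into a set of $H'$ with density at least $\lambda/(120\alpha)$. The intersection of that set with one of the copies of $H$ is at least as dense. Each trial succeeds with constant probability, so we repeat it and keep the densest set. $\square$

To treat welfare and stability together, we show that the following weak task is already hard.

**Definition 4.2 ($Avg_{k,t}$ problem).** Given a graph on $n$ agents that can be partitioned into cliques of size $2k$, find a $k$-bounded partition $P$ with $u(P)\ge tn/2$.

Such a graph can also be partitioned into $k$-cliques, so $u(Opt)=(k-1)n$. Hence any algorithm with ratio $\frac t{k-1}$ solves $Avg_{k,t}$.

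**Lemma 9.** *Let $k\ge2$ and $2k\ln(200k)\le K\le N$. There is a randomized test for $N$-vertex graphs $H$ that makes five calls to an algorithm for $Avg_{k,t}$, on at most $N^{44}$ agents, and uses $N^{O(1)}$ additional time. It accepts with probability at least $0.98$ if $H$ has a $K$-clique, and with probability at most $0.01$ if $\mathrm{den}_K(H)<t/12$.*

*Proof.* Color $H$ uniformly at random with $2k$ colors, and apply Lemma 7 with $2k$ in place of $k$. Run the algorithm five times on $G$, stopping any run that exceeds its time bound. Accept if some run returns a $k$-bounded partition with $u(P)\ge tn/2$.

A $K$-clique misses some color with probability at most $2k\exp(-K/(2k))\le0.01$. If it misses none, then $G$ can be partitioned into $2k$-cliques, and all five runs fail with probability at most $3^{-5}<0.01$.

If $\mathrm{den}_K(H)<t/12$, then with probability at least $0.99$ we have $\mathrm{den}_{2k}(G)<t/4$. In that event, every $k$-bounded partition has $u(P)=2e(P)<tn/2$. $\square$

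**Theorem 10.** *Assume SPCH. There are constants $c>0$ and $t_0$ such that, for all fixed integers $k>t\ge t_0$, no randomized algorithm solves $Avg_{k,t}$ in time $O(n^{ct})$. Consequently, even on unweighted graphs that can be partitioned into $k$-cliques:*

1. *no algorithm for MaxUtil with running time $O(n^{ct})$ has ratio $\frac t{k-1}$;*
2. *for any function $f$ and any unbounded function $\omega$, no algorithm with running time $f(k)n^{O(1)}$ has ratio $\omega(k)/k$ for all $k$.*

*Proof.* Let $\delta$ and $\gamma$ be as in SPCH. Suppose that $Avg_{k,t}$ can be solved in time $O(n^{ct})$. Given a graph $\Gamma$ on $\nu$ vertices, set
$$K=\lceil2k\ln(200k)\rceil,\qquad\ell=\Big\lceil\frac{2\cdot10^8\log\nu}{\delta^2t}\Big\rceil,\qquad N=\big\lceil10K\nu^{(1-\delta)\ell}\big\rceil .$$
Since $k$ and $t$ are fixed, for large $\nu$ the conditions of Fact A hold, and $\nu\le N\le\nu^\ell$. Build $H$ as in Fact A, and apply the test of Lemma 9.

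If $\Gamma$ has a planted clique, the test accepts with probability at least $0.9\cdot0.98>2/3$. If $\Gamma\sim\mathcal G(\nu,\frac12)$, then $\mathrm{den}_K(H)\le t/20$ with probability at least $0.9$. The test then accepts with total probability at most $0.11$.

The running time is $O(N^{C+44ct})$ for an absolute constant $C$. For large $\nu$,
$$(C+44ct)\,\ell\le\Big(\frac Ct+44c\Big)\frac{4\cdot10^8}{\delta^2}\,\log\nu .$$
If $t_0$ is large enough and $c$ is small enough, in terms of $\delta$ and $\gamma$ only, this is less than $\gamma\log\nu$. This contradicts SPCH, and proves the main claim and item 1.

For item 2, let the running time be $f(k)n^a$. Fix an integer $t\ge\max(t_0,a/c)$. Then fix $k>t$ with $\omega(k)/k\ge t/(k-1)$, and apply item 1. $\square$

**Theorem 11.** *Assume the randomized Almost-ETH, and let $\epsilon\in(0,1)$. When $k$ and $t$ are positive integers in the input, no randomized polynomial-time algorithm solves $Avg_{k,t}$, even if $(k-1)/t\ge2^{(\log n)^{1-\epsilon}}$. In particular, no such algorithm has ratio $2^{-(\log n)^{1-\epsilon}}$ for unweighted MaxUtil.*

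*Proof.* Take an instance $(H,K)$ of the problem in Fact B, with $\epsilon/2$ in place of $\epsilon$. We may assume that $K\ge2$ and that $N$ is large. Let $\theta=2^{-(\log N)^{1-\epsilon/2}}$. If $\theta K^2<1$, a negative instance has no edges, and the instance is trivial. Otherwise, set
$$k=\Big\lfloor\frac K{2\ln(100K)}\Big\rfloor,\qquad t=\big\lceil7\sqrt\theta K\big\rceil\le8\sqrt\theta K .$$

In a negative instance, any $s\le K$ vertices span at most $\min(s^2,\theta K^2)/2\le s\sqrt\theta K/2$ edges. Thus $\mathrm{den}_K(H)<t/12$. Since $2k\ln(200k)\le K$, Lemma 9 distinguishes the two cases. Its calls have $n\le N^{44}$, and so
$$\frac{k-1}t=\Omega\big(\theta^{-1/2}/\log N\big)\ge2^{(\log n)^{1-\epsilon}}.\qquad\square$$

## 5 Stability

In the unweighted setting, Levinger et al. [12] find partitions in the multiplicative 2-core and in the additive $(\lfloor k/2\rfloor-1)$-core. Both algorithms inspect all $k$-bounded coalitions. We ask how much stability can be obtained in less time.

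### 5.1 Hardness of the Approximate Core

**Lemma 12.** *Let $1\le t<k$, and suppose that $G$ can be partitioned into cliques of size $2k$. If a $k$-bounded partition $P$ is in the multiplicative $\frac{k-1}t$-core or in the additive $(k-1-t)$-core, then $u(P)\ge tn/2$.*

*Proof.* Suppose that one of the cliques contains $k$ agents with utility less than $t$. In a coalition of their own, each such agent $v$ has utility $k-1$. This is greater than both $\frac{k-1}t\,u(v,P)$ and $u(v,P)+k-1-t$, a contradiction. Hence more than half of the agents in every clique have utility at least $t$. $\square$

**Theorem 13.** *The following hold for randomized algorithms in the unweighted setting.*

1. *Assume SPCH, and let $c$ and $t_0$ be as in Theorem 10. For fixed $k>t\ge t_0$, no algorithm with running time $O(n^{ct})$ finds a partition in the multiplicative $\frac{k-1}t$-core, or one in the additive $(k-1-t)$-core. In particular, for large $k$, each of the two guarantees of [12] requires time $n^{\Omega(k)}$.*
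2. *Assume the randomized Almost-ETH, and let $\epsilon\in(0,1)$. When $k$ is part of the input, no polynomial-time algorithm finds a partition in the multiplicative $2^{(\log n)^{1-\epsilon}}$-core, or one in the additive $(1-\epsilon)k$-core.*

*Proof.* Item 1 follows from Lemma 12 and Theorem 10. For the guarantees of [12], take $t=\lfloor(k-1)/2\rfloor$, and note that both cores grow with their parameters.

For item 2, the instances of Theorem 11 satisfy $(k-1)/t\ge2^{(\log n)^{1-\epsilon}}$. For large $n$ they therefore also satisfy $k-1-t\ge(1-\epsilon)k$. By Lemma 12, either algorithm would solve them. $\square$

### 5.2 Tightness of the Running Time Bounds

We finish by showing that the exponent in Theorems 10 and 13(1) has the right order. The algorithm uses the welfare potential of [12], restricted to small coalitions. Passing from small to large deviations is in the spirit of [5].

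**Theorem 14.** *In the unweighted setting, for all integers $1\le t\le(k-1)/4$, one can find in time $n^{4t+O(1)}$ a $k$-bounded partition $P$ with $u(P)\ge\frac{2t}{k-1}u(Opt)$ that is in both the multiplicative $\frac{k-1}{2t}$-core and the additive $(k-1-t)$-core.*

*Proof.* Let $q=4t+1\le k$, and start with singletons. While some set $S$ with $|S|\le q$ has $e(S)>\sum_{v\in S}u(v,P)$, remove its agents from their coalitions and make $S$ a coalition. This destroys at most $\sum_{v\in S}u(v,P)$ internal edges and then creates $e(S)$. So $e(P)$ increases, and there are at most $|E|$ steps.

We claim that in the end every $k$-bounded coalition $T$ satisfies
$$\sum_{v\in T}W(v,T)=2e(T)\le\frac{k-1}{2t}\sum_{v\in T}u(v,P). \tag{5}$$
For $|T|\le q$ this follows from the stopping condition. For $|T|>q$, averaging that condition over the $q$-subsets of $T$ gives
$$\frac{q(q-1)}{|T|(|T|-1)}\,e(T)\le\frac q{|T|}\sum_{v\in T}u(v,P),$$
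which implies (5).

Summing (5) over $T\in Opt$ gives the bound on the welfare, and the multiplicative guarantee is immediate from (5). Finally, suppose that $W(v,T)>u(v,P)+k-1-t$ for all $v\in T$. Then every $v\in T$ has $u(v,P)<t$ and $W(v,T)>(k-1)/2$. This contradicts (5). $\square$

## 6 Conclusions and Future Work

We determined how much is gained by joining coalitions after MnM. In the unweighted setting the ratio improves for every $k\ge4$, by a factor that tends to $1+\sqrt3/2$. In the weighted setting it stays the same. Under SPCH, no algorithm whose exponent is independent of $k$ can gain more than a constant factor. More precisely, under this hypothesis, in the unweighted setting and for $t_0\le t\le(k-1)/4$, time $n^{\Theta(t)}$ is necessary and sufficient for a ratio of $\frac t{k-1}$, and likewise for the two corresponding approximate cores.

Two questions remain. Our tight lower bound rests on an average-case hypothesis, and it would be valuable to derive it from FPT $\ne$ W[1]. By Theorem 8, for randomized algorithms it suffices to prove the corresponding bound for Densest At-Most-$k$-Subgraph (see [10] for background). In addition, our examples for MnM⁺ use an unfavorable order of joins, and we do not know the exact ratio when the most profitable join is always performed first.
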